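# Two-Sided Bounds on Gradient Staleness Under Random Communication Delays and Out-of-Order Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study asynchronous optimization in which a master updates after every $K$ minibatches and broadcasts to $n\ge2$ workers that never idle. Al-Lawati and Draper stated an upper bound on the expected staleness in terms of the mean compute time and the mean communication delays. We replace the mean downlink delay by an explicit effective delay that accounts for reordering, and we bound the error of the resulting formula on both sides. The error bound depends only on $K$ and on the burstiness of the compute times. It does not grow with $n$ and does not involve the delay distributions. For shifted exponential compute times, the upper and lower bounds differ by at most $3/2+2/K$ updates. We assume independent compute times with densities and finite variances, i.i.d. uplink delays with finite mean, and i.i.d. downlink delays with any distribution. Workers may be heterogeneous. We also show that the earlier bound can fail by an arbitrarily large amount for bursty compute times, and that for fixed distributions it overestimates staleness by order $n/K$, as $n/K$ grows, whenever the downlink delay is random with finite mean.**

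## I. Introduction

Large learning problems are commonly solved by letting many workers compute stochastic gradients for one master. If the master does not wait for slow workers, it applies gradients that were computed at old parameters. The number of intervening updates, called the staleness, enters most convergence guarantees for such methods. A designer therefore needs to know how it depends on the workers and the network.

Al-Lawati and Draper [1] considered $n$ identical workers with mean compute time $\mu$, mean uplink delay $T_w$ and mean downlink delay $T_m$. The master updates after every $K$ minibatches, hence at rate $\nu=n/(K\mu)$. Their Theorem IV.4, given with a proof sketch, states that the limiting expected staleness is at most

$$\nu(\mu+T_w+T_m),\tag{1}$$

with equality when parameters reach the workers in order. Their simulations show a gap that widens with $n/K$ and with the delay variance, because new parameters overtake old ones. They do not quantify this gap or give a lower bound.

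In this paper we determine the gap up to an additive error that does not grow with $n$. Let $G$ be the distribution function of the downlink delay, and define the *effective downlink delay*

$$T_e=\int_0^\infty\big(1-G(a)\big)\exp\Big(-\nu\int_0^aG(u)\,du\Big)\,da.\tag{2}$$

Under the assumptions of Section III, we show that for identical workers the long-run expected staleness lies between

$$\nu(\mu+T_w+T_e)-1-\frac{2(1+\theta)}{K}\qquad\text{and}\qquad\nu(\mu+T_w+T_e)+\frac12+\frac{\theta}{K}.$$

Here $\theta$ measures the burstiness of the compute times. It is at most their squared coefficient of variation, and it is zero for the shifted exponential model of [1]. The theorem also covers heterogeneous workers and downlink delays with infinite mean.

Two consequences follow. First, as $\nu\to\infty$ the effective delay tends to the smallest possible downlink delay, so the mean $T_m$ does not govern staleness in large systems. Second, (1) needs a hypothesis on the compute times. We prove it when $\theta=0$ and show that, in general, no finite bound in terms of $n,K,\mu,T_w,T_m$ exists.

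## II. Related Work

The analysis of asynchronous gradient methods goes back at least to [3]. The guarantees in [4], [5] are stated through a bound on the delay. Koloskova et al. [6] obtain rates in terms of the average delay, which they relate to the number of concurrent jobs.

Several works derive staleness from a timing model. Dutta et al. [7] use renewal theory to analyze the run time of the $K$-batch scheme. Al-Lawati and Draper treat deterministic communication delays in [2] and random ones in [1], which is the closest work to ours. Yu et al. [8] use a Poisson approximation of the gradient arrivals and find that the mean staleness is determined by the number of workers and the group size. They neglect the downlink delay. Alahyane et al. [9] obtain closed-form mean delays in a queueing network with a fixed number of tasks, each passing through download, computation and upload. In our model every update is broadcast and a worker keeps the newest one it has received, which produces the nonlinear term (2).

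The number of versions by which a receiver trails a source is the version age of Yates [10], studied for renewal updates in [11]. Out-of-order delivery has been analyzed for the age of information in infinite-server queues [12], [13], where variable delays are known to help. For Poisson updates, (2) follows from Poisson thinning, and $T_e+1/\nu$ is the mean age in the M/G/$\infty$ queue. We do not claim that calculation as new. Our updates are every $K$-th point of a superposition of randomly displaced renewal processes, and they are observed at times that depend on one of these processes. Our contribution is to prove that the Poisson expression remains accurate to a bounded additive error in this setting.

## III. System Model

We use the hub-and-spoke model of [1] with $n\ge2$ workers, whose distributions may differ. All compute times and delays below are mutually independent.

**Gradient Computation:** Worker $i$ has i.i.d. compute times $X_i(j)>0$ with a density, mean $\mu_i$ and variance $\sigma_i^2<\infty$. It completes minibatch $j$ at time $S_i(j)=\sum_{r\le j}X_i(r)$ and starts the next one immediately. The minibatch reaches the master at $V_i(j)=S_i(j)+Y_i(j)$, where the $Y_i(j)\ge0$ are i.i.d. with mean $T_{w,i}<\infty$. Arrival times are almost surely distinct.

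**Parameter Update:** Let $N(t)$ count the arrivals up to time $t$. By then the master has made $M(t)=\lfloor N(t)/K\rfloor$ updates. Put

$$\lambda=\sum_{i=1}^n\frac1{\mu_i},\qquad\nu=\frac\lambda K.$$

Update $k$ is broadcast at time $T_{\rm up}(k)$ and reaches worker $i$ after a delay $Z_i(k)\in[0,\infty)$. These delays are i.i.d. in $k$, with distribution function $G_i$ and mean $T_{m,i}\le\infty$. Let $T_{e,i}$ be (2) with $G=G_i$. It is finite, since the exponent in (2) eventually decreases linearly.

**Gradient Staleness:** Minibatch $j$ of worker $i$ uses the newest version received when its computation starts,

$$k_i(j)=\max\{k:\ T_{\rm up}(k)+Z_i(k)\le S_i(j-1)\},$$

with $\max\emptyset=0$. Its staleness is $\tau_i(j)=M(V_i(j)-)-k_i(j)$, and we study $\mathbb E[\tau_i(j)]$ as $j\to\infty$. The definition in [1] also counts an update triggered by the minibatch itself. By the proof of Lemma IV.1, that convention adds exactly $1/K$ to the limiting mean.

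**Burstiness:** Let $H_i(t)=\sum_{r\ge1}\mathbb P(S_i(r)\le t)$ be the renewal function, and define

$$\theta_i=\sup_{t\ge0}\Big(H_i(t)-\frac t{\mu_i}\Big),\qquad\bar\theta=\frac1\lambda\sum_{i=1}^n\frac{\theta_i}{\mu_i}.$$

Lorden's inequality [15] gives $0\le\theta_i\le\sigma_i^2/\mu_i^2$. Moreover, $\theta_i=0$ if the compute time is new better than used in expectation (NBUE), meaning that its mean residual life never exceeds $\mu_i$ [16]. Shifted exponential distributions are NBUE.

We use the following standard facts about a renewal process whose steps $X$ have a density and a finite mean $\mu$ [14], [17].

- **(R1)** $H(t+u)-H(t)\to u/\mu$ as $t\to\infty$ (Blackwell's theorem), and $H(t+u)-H(t)\le1+H(u)$ for $u\ge0$.
- **(R2)** There is a stationary version on $\mathbb R$. It has intensity $1/\mu$ and is invariant in law under reflection. Its positive points are $D+S(r)$, $r\ge0$, where $D$ is independent of the walk and has density $\mathbb P(X>t)/\mu$.
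- **(R3)** The process can be coupled with its stationary version so that the two coincide after an almost surely finite time. Also, the density $f_m$ of $S(m)$ satisfies $\|f_m-f_m(\cdot-x)\|_1\to0$ as $m\to\infty$, for every $x$.

## IV. Main Results

Fix a worker $i$ and drop its index from $X,Y,Z,\mu,T_w,T_m,T_e,G,H,\theta$. Write $s=S_i(j-1)$ and $V=V_i(j)$. The *age* of an event at time $t$ is $s-t$, which may be negative.

Let $\mathcal N_j$ and $\mathcal M_j$ be the counting measures of the ages of the arrivals and of the updates that occur before $V$. For a measure $m$, write $m(a)=m((-\infty,a])$. Since every $K$-th arrival is an update,

$$|\mathcal M_j(a)-\mathcal N_j(a)/K|\le(K-1)/K\qquad\text{for all }a.\tag{3}$$

Our first lemma counts the updates seen by a minibatch. It includes the effect of the worker's own arrivals, which are not independent of $s$.

**Lemma IV.1.** *There is a $C<\infty$ such that $\mathbb E[\mathcal M_j(a)]\le C(1+a)$ for all $j$ and all $a\ge0$. For each $a\ge0$,*

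$$\lim_{j\to\infty}\mathbb E[\mathcal M_j(a)]=\nu(\mu+T_w+a)+\frac1K\,\mathbb E\Big[H(a+Y)-\frac{a+Y}\mu\Big].\tag{4}$$

*In particular, the limit is at most $\nu(\mu+T_w+a)+\theta/K$.*

*Proof.* Let $\mathcal N_j^o$ be the part of $\mathcal N_j$ that comes from the other workers. Worker $l\ne i$ is independent of $(s,V)$, so it contributes $\mathbb E[H_l(V-Y_l)-H_l(s-a-Y_l)]$ to $\mathbb E[\mathcal N_j^o(a)]$. The difference $V-s$ is independent of $s$ and is distributed as $X+Y$, and $s\to\infty$ almost surely. By (R1) and dominated convergence,

$$\mathbb E[\mathcal N_j^o(a)]\to(\lambda-1/\mu)(\mu+T_w+a).\tag{5}$$

Let $\mathcal P_j$ be the counting measure of the ages of all $j-1$ earlier minibatches of worker $i$, including any that arrive after $V$. Read backwards, these ages are jointly distributed as

$$S_r-Y_r,\qquad0\le r\le j-2,$$

where $S_0=0$, $(S_r)$ is a random walk with steps $X$, and the $Y_r$ are independent copies of $Y$. Hence $\mathbb E[\mathcal P_j(a)]\uparrow1+\mathbb E[H(a+Y)]$.

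The measures $\mathcal N_j$ and $\mathcal N_j^o+\mathcal P_j$ agree on $[0,\infty)$. On $(-\infty,0)$, the mass of the first minus the mass of the second is

$$\Delta_j=\#\{r>j:V_i(r)<V\}-\#\{r<j:V_i(r)>V\}.$$

The probability $\pi_r=\mathbb P(V_i(k+r)<V_i(k))$ does not depend on $k$, and $\sum_{r\ge1}\pi_r\le\mathbb E[H(Y)]<\infty$. Thus

$$\mathbb E[\Delta_j]=\sum_{r\ge j}\pi_r\to0.\tag{6}$$

Adding the three contributions shows that $\mathbb E[\mathcal N_j(a)]/K$ tends to the right side of (4). The same estimates, with (R1) and $H_l(u)\le u/\mu_l+\theta_l$, give the bound $C(1+a)$.

It remains to treat the rounding in $\mathcal M_j(a)=M(V-)-M((s-a)-)$. It suffices to show that $N(t-)$ is asymptotically uniform modulo $K$ for $t=V$ and for $t=s-a$, because the two rounding errors then cancel in the mean.

Choose a worker $l\ne i$, and let $N_l$ count its arrivals. For a $K$-th root of unity $\omega\ne1$, put $u(t)=\mathbb E[\omega^{N_l(t-)}]$. For fixed $m$, the first $m$ minibatches of this worker arrive before $t$ with probability tending to one. Therefore

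$$u(t)=\omega^m\,\mathbb E[u(t-S_l(m))]+o(1)\qquad(t\to\infty).$$

Comparing $m$ with $m+1$ gives

$$|1-\omega|\limsup_{t\to\infty}|u(t)|\le\|f_m-f_{m+1}\|_1\le\mathbb E\|f_m-f_m(\cdot-X_l)\|_1.$$

The right side tends to zero by (R3), so $u(t)\to0$. For either of our two random times $t$, worker $l$ is independent of $t$ and of the remaining workers. Hence $|\mathbb E[\omega^{N(t-)}]|\le\mathbb E|u(t)|\to0$, which proves uniformity. ∎

The next lemma is the key step. It writes the conditional mean staleness as a *concave* function of the update measure. Let $z_0=\inf\{a:G(a)>0\}$. For $0<p<1$ and $a\ge0$, define

$$I_0=\{u\in\mathbb R:G(u)=0\},\qquad I_p=\{u:0<G(u)<p\},$$

$$x(p)=\nu\int_{I_p}G(u)\,du,\qquad y(a)=\nu\int_0^aG(u)\,du.$$

The set $I_0$ is a half-line with endpoint $z_0$ and contains $(-\infty,0)$. Each $I_p$ is a bounded, possibly empty, interval in $[0,\infty)$. The function $x$ is nondecreasing, and

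$$x(p)\ge y(a)\qquad\text{whenever }p>G(a).\tag{7}$$

For a finitely supported measure $m$, put

$$\mathcal L[m]=m(I_0)+\int_0^1\Big(1-e^{-\int_{I_p}G\,dm}\Big)\frac{dp}{p^2}.$$

**Lemma IV.2.** *Let $L_j$ be the conditional mean of $\tau_i(j)$ given all compute times and uplink delays, and let $h(g)=-\log(1-g)$.*

*(a) With $\Lambda_j(p)=\int_{I_p}h(G)\,d\mathcal M_j$,*

$$L_j=\mathcal M_j(I_0)+\int_0^1\big(1-e^{-\Lambda_j(p)}\big)\frac{dp}{p^2}.\tag{8}$$

*Moreover, $\mathcal L[\mathcal M_j]\le L_j\le\int(1-G)\,d\mathcal M_j$.*

*(b) The effective delay satisfies*

$$\nu T_e=\nu z_0+\int_0^1\big(1-e^{-x(p)}\big)\frac{dp}{p^2}.\tag{9}$$

*(c) If $\delta\ge0$ and $m(a)\ge m'(a)-\delta$ for all $a$, then $\mathcal L[m]\ge\mathcal L[m']-\delta$.*

*Proof.* (a) Let $A_1<A_2<\cdots$ be the finitely many atoms of $\mathcal M_j$. Put $g_r=G(A_r)$ and $P_r=\prod_{k\le r}(1-g_k)$, with $P_0=1$. Conditionally, the version of age $A_r$ has reached the worker by time $s$ with probability $g_r$, independently over $r$. The staleness is at least $r$ exactly when none of the $r$ newest versions has done so. Thus $L_j=\sum_{r\ge1}P_r\le\sum_r(1-g_r)$.

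Since the $g_r$ are nondecreasing, telescoping gives

$$1-e^{-\Lambda_j(p)}=1-\prod_{r:\,g_r<p}(1-g_r)=\sum_r\mathbf 1\{g_r<p\}\,g_rP_{r-1}.$$

Integrate against $p^{-2}dp$, using $\int_g^1p^{-2}dp=(1-g)/g$. Each term with $g_r>0$ becomes $P_r$. The indices with $g_r=0$ have $P_r=1$, and there are $\mathcal M_j(I_0)$ of them. This proves (8). The lower bound follows from $h(g)\ge g$.

(b) For a nondecreasing $g:(0,\infty)\to[0,1]$ that tends to one, let

$$J(g)=\int_0^\infty(1-g(u))\,e^{-\int_0^ug}\,du.$$

The set $\{g<p\}$ is an initial interval, so $1-e^{-\int_{\{g<p\}}g}=\int_{\{g<p\}}g(u)e^{-\int_0^ug}\,du$. Integrating as in (a),

$$J(g)=|\{g=0\}|+\int_0^1\Big(1-e^{-\int_{\{g<p\}}g}\Big)\frac{dp}{p^2}.\tag{10}$$

Taking $g(u)=G(u/\nu)$ gives (9).

(c) Let $g_m(u)=G(\inf\{a:m(a)\ge u\})$ for $u\le m(\mathbb R)$, and let $g_m(u)=1$ otherwise. By (10), $\mathcal L[m]=J(g_m)$. The hypothesis implies $g_m(u)\le g_{m'}(u+\delta)$. From its definition, $J$ is nonincreasing in $g$ and satisfies $J(g)\le\delta+J(g(\cdot+\delta))$. The claim follows. ∎

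Concavity will give the upper bound. For the lower bound we also need to control fluctuations.

**Lemma IV.3.** *Let $(\xi_r)$ be the stationary renewal process of worker $l$, and let $(Y_r)$ be independent uplink delays of that worker. Let $f\ge0$ be bounded and nondecreasing on a bounded interval, and zero outside it. Then $W=\sum_rf(\xi_r-Y_r)$ satisfies*

$$\mathbb E[W]=\frac1{\mu_l}\int f,\qquad\operatorname{Var}(W)\le\frac{2(1+\theta_l)}{\mu_l}\int f^2.$$

*Proof.* The mean follows from stationarity. For $W_0=\sum_rf(\xi_r)$, summing over pairs of points gives

$$\mathbb E[W_0^2]=\frac1{\mu_l}\int f^2+\frac2{\mu_l}\int f(a)\int_0^\infty f(a-t)\,dH_l(t)\,da.$$

If $f(a)>0$, then $t\mapsto f(a-t)$ is nonincreasing on $[0,\infty)$. Apply $H_l(t)\le t/\mu_l+\theta_l$ to each of its level sets. This bounds the inner integral by $\mu_l^{-1}\int_{-\infty}^af+\theta_lf(a)$. Therefore

$$\operatorname{Var}(W_0)\le\frac{1+2\theta_l}{\mu_l}\int f^2.$$

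Now $\mathbb E[W\mid\xi]=\int\sum_rf(\xi_r-v)\,\mathbb P(Y_l\in dv)$ is an average of variables that each have the law of $W_0$. By Jensen's inequality its variance is at most $\operatorname{Var}(W_0)$. Finally,

$$\mathbb E[\operatorname{Var}(W\mid\xi)]\le\mathbb E\sum_rf(\xi_r-Y_r)^2=\frac1{\mu_l}\int f^2.$$

Adding the last two bounds completes the proof. ∎

We can now state the main result.

**Theorem IV.4.** *In the model of Section III, let $\tau_i^*=\nu(\mu_i+T_{w,i}+T_{e,i})$. For every $n\ge2$, every $K\ge1$ and every worker $i$,*

$$\limsup_{j\to\infty}\mathbb E[\tau_i(j)]\le\tau_i^*+\min\Big\{\frac12,\ \nu(T_{m,i}-T_{e,i})\Big\}+\frac{\theta_i}K,\tag{11}$$

$$\liminf_{j\to\infty}\mathbb E[\tau_i(j)]\ge\tau_i^*-1-\frac{2(1+\bar\theta)}K.\tag{12}$$

*If all compute times are NBUE, the two bounds differ by at most $3/2+2/K$, and the right side of (11) is at most $\nu(\mu_i+T_{w,i}+T_{m,i})$.*

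*Proof of (11).* Let $\psi:\mathbb R\to[0,1]$ be nonincreasing, equal to one on $(-\infty,0)$, and integrable on $[0,\infty)$. For $0<t<1$, the set $\{\psi>t\}$ is a half-line with endpoint $a_t\ge0$, and $\int_0^1a_t\,dt=\int_0^\infty\psi$. Also $\int\psi\,d\mathcal M_j\le\int_0^1\mathcal M_j(a_t)\,dt$. Lemma IV.1 and dominated convergence give

$$\limsup_j\mathbb E\int\psi\,d\mathcal M_j\le\nu(\mu+T_w)+\nu\int_0^\infty\psi+\frac\theta K.\tag{13}$$

If $T_m<\infty$, take $\psi=1-G$ and use Lemma IV.2(a). This proves (11) with the second term of the minimum.

For the first term, we use a tangent to (8). Set $\psi(a)=1$ where $G(a)=0$ and $\psi(a)=0$ where $G(a)=1$. Elsewhere set

$$\psi(a)=h(G(a))\,R(G(a)),\qquad R(g)=\int_g^1e^{-x(p)}\frac{dp}{p^2}.$$

We check that (13) applies. The product $h(g)R(g)$ has two factors:

$$\frac{(1-g)h(g)}g=1-\sum_{r\ge1}\frac{g^r}{r(r+1)}\qquad\text{and}\qquad\frac{g\,R(g)}{1-g}.$$

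The second is the average of the nonincreasing function $e^{-x(p)}$ over $(g,1)$ with weight $p^{-2}$. Both factors therefore lie in $[0,1]$ and are nonincreasing in $g$. By (7),

$$R(G(a))\le\frac{1-G(a)}{G(a)}\,e^{-y(a)}.\tag{14}$$

Hence $\psi\le e^{-y}$ on $[0,\infty)$, so $\psi$ is integrable there.

Insert $1-e^{-\Lambda}\le1-e^{-x}+e^{-x}(\Lambda-x)$ into (8), with $x=x(p)$. By (9) and Fubini's theorem,

$$\begin{aligned}L_j&\le\nu T_e-\nu z_0+\int\psi\,d\mathcal M_j-\nu\int_{\{0<G<1\}}G\,R(G)\,da\\&=\nu T_e+\int\psi\,d\mathcal M_j-\nu\int_0^\infty\psi+\nu\int_{\{0<G<1\}}\big(h(G)-G\big)R(G)\,da.\end{aligned}$$

Since $h(g)-g\le g^2/(2(1-g))$, inequality (14) bounds the last term by

$$\frac12\int_0^\infty\nu G(a)e^{-y(a)}\,da=\frac12.$$

Taking expectations and applying (13) proves (11).

*Proof of (12).* We first make the worker's own past stationary. Let $D$ be an independent variable as in (R2). Obtain $\mathcal P_j'$ from $\mathcal P_j$ by adding $D$ to every age, and put $\mathcal N_j'=\mathcal N_j^o+\mathcal P_j'$. Then $\mathcal P_j'(a)\le\mathcal P_j(a)$ for all $a$.

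Mass at negative ages enters $\mathcal L$ only through the linear term $m(I_0)$. Thus Lemma IV.2(a), (3), and two applications of Lemma IV.2(c) give

$$\begin{aligned}L_j&\ge\mathcal L[\mathcal N_j/K]-\frac{K-1}K\\&=\mathcal L[(\mathcal N_j^o+\mathcal P_j)/K]+\frac{\Delta_j-K+1}K\\&\ge\mathcal L[\mathcal N_j'/K]+\frac{\Delta_j-K+1}K.\end{aligned}\tag{15}$$

The points $D+S_r$, $r\ge0$, have intensity $1/\mu$ on $(0,\infty)$. Hence $\mathbb E[\mathcal P_j'(I_0)]\to(z_0+T_w)/\mu$. Almost surely $\mathcal N_j^o$ has no atom at $z_0$, so (5) gives

$$\mathbb E[\mathcal N_j'(I_0)]\to\lambda(\mu+T_w+z_0)-1.\tag{16}$$

Fix $p$, and put $f=G\mathbf 1_{I_p}$ and $\Phi_j(p)=K^{-1}\int f\,d\mathcal N_j'$. We claim that $\Phi_j(p)$ converges in distribution to

$$\Phi(p)=\frac1K\sum_{l=1}^nW_l,$$

where the $W_l$ are independent and are as in Lemma IV.3.

The contribution of worker $i$ has the law of $\sum_{r\le j-2}f(D+S_r-Y_r)$. This increases to a copy of $W_i$, since negative points of the stationary process contribute nothing.

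For each $l\ne i$, use (R3) to couple the completion times with a stationary process, independently of the other workers, and give common points the same uplink delay. Because $T_{w,l}<\infty$, only finitely many stationary points before time zero arrive after time zero. The two arrival processes therefore agree after an almost surely finite time, and so they agree on the window $s-I_p$ with probability tending to one. By stationarity, the stationary arrival processes viewed from $s$ are independent of worker $i$. By (R2), they contribute copies of the $W_l$. This proves the claim.

Lemma IV.3 now gives

$$\mathbb E[\Phi(p)]=x(p),\qquad\operatorname{Var}(\Phi(p))\le\kappa\nu\int_{I_p}G^2,\qquad\kappa=\frac{2(1+\bar\theta)}K.$$

Let $q(x)=\int_0^1te^{-tx}\,dt$. This function is decreasing, and $\int_0^\infty q=1$. For $\Phi,x\ge0$, Taylor's formula gives

$$e^{-\Phi}-e^{-x}+e^{-x}(\Phi-x)=(\Phi-x)^2\int_0^1te^{-tx-(1-t)\Phi}\,dt\le q(x)(\Phi-x)^2.$$

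Hence $\mathbb E[e^{-\Phi(p)}]\le e^{-x(p)}+q(x(p))\operatorname{Var}(\Phi(p))$. By Fubini's theorem and (7), the total error is

$$\begin{aligned}\int_0^1q(x(p))\operatorname{Var}(\Phi(p))\frac{dp}{p^2}&\le\kappa\nu\int_{\{0<G<1\}}G(a)^2\int_{G(a)}^1q(x(p))\frac{dp}{p^2}\,da\\&\le\kappa\int_0^\infty\nu G(a)\,q(y(a))\,da=\kappa.\end{aligned}$$

Fatou's lemma, (16) and (9) yield

$$\liminf_j\mathbb E\big[\mathcal L[\mathcal N_j'/K]\big]\ge\nu(\mu+T_w+T_e)-\frac1K-\kappa.$$

Combining this with (15) and (6) proves (12). The last assertion of the theorem is the case $\theta_l=0$ for all $l$. ∎

The next result shows that $\tau_i^*$ is sometimes exact, and that the burstiness terms cannot be dropped from either bound.

**Proposition IV.5.** *Fix $n\ge2$.*

*(a) If $K=1$, all compute times are exponential and $Y_i>0$ almost surely, then $\mathbb E[\tau_i(j)]\to\tau_i^*$ for every downlink distribution.*

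*(b) If the downlink delay is a constant $T_m>0$, then $T_e=T_m$ and*

$$\lim_j\mathbb E[\tau_i(j)]=\nu(\mu+T_w+T_m)+\frac1K\,\mathbb E\Big[H(T_m+Y)-\frac{T_m+Y}\mu\Big].\tag{17}$$

*Hence, for every compute-time distribution, (11) is approached arbitrarily closely by suitable delays. For identical workers and fixed $K,\mu,T_w$ and $T_m>0$, the limit (17) is unbounded over compute-time distributions.*

*(c) For $K=1$, there are systems of identical workers with arbitrarily large $\theta$ and $\limsup_j\mathbb E[\tau_i(j)]\le\tau_i^*-\theta/200$.*

*Proof.* (a) Here $\mathcal M_j=\mathcal N_j$ and $H(t)=t/\mu$. The previous minibatch of worker $i$ has negative age, and almost surely no age equals $z_0$. Lemma IV.1 therefore gives $\mathbb E[\mathcal M_j(I_0)]\to\lambda(\mu+T_w+z_0)$.

Independent displacements preserve the Poisson property. As in the proof of (12), the restriction of $\mathcal N_j$ to $I_p$ converges in total variation to a Poisson process of rate $\lambda$. Thus $\mathbb E[e^{-\Lambda_j(p)}]\to e^{-x(p)}$. For every $j$, the mean measure of $\mathcal N_j$ on $[0,\infty)$ is at most $\lambda\,da$, so

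$$1-\mathbb E[e^{-\Lambda_j(p)}]\le\min\{1,x(p)\}\le2(1-e^{-x(p)}).$$

By (9), dominated convergence applies in (8) and proves the claim.

(b) Almost surely $\tau_i(j)=\mathcal M_j(T_m)$, so (17) is Lemma IV.1. With $Y=0$, the supremum of its last term over $T_m>0$ is $\theta/K$.

Let $X_\varepsilon$ be exponential with mean $1/\varepsilon$ with probability $\varepsilon$, and uniform on $(0,\varepsilon^2)$ otherwise. As $\varepsilon\to0$, its mean tends to one and its variance is $(2+o(1))/\varepsilon$. For each fixed $t>0$, its renewal function satisfies

$$H(t)\ge\sum_{1\le r\le t/\varepsilon^2}(1-\varepsilon)^r\to\infty.$$

Rescaling $X_\varepsilon$ to have mean $\mu$ makes (17) arbitrarily large.

(c) Use $X_\varepsilon$, so that $\theta\to\infty$ and $\theta\le(2+o(1))/\varepsilon$. Take $Y=0$. Let $Z=0$ with probability $g=4\varepsilon$, and $Z=z=1/(n\varepsilon)$ otherwise. By (5), (8) and (9),

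$$\mathbb E[\tau_i(j)]-\tau_i^*=-1+\frac{1-g}g\Big(e^{-\lambda gz}-\mathbb E\big[(1-g)^{\mathcal N_j([0,z))}\big]\Big)+o(1)$$

as $j\to\infty$. Note that $\lambda gz\to4$ as $\varepsilon\to0$.

By (R2) and (R3), each other worker has no arrival with age in $[0,z)$ with limiting probability $\mu^{-1}\int_z^\infty\mathbb P(X>t)\,dt\ge e^{-1/n}/\mu$. For worker $i$, go backwards from $s$, and let $Q$ count the uniform steps before the first exponential step. In the limit $j\to\infty$, $Q$ is geometric and $\mathbb E[(1-g)^{1+Q}]\to1/5$ as $\varepsilon\to0$. Independently of $Q$, that exponential step exceeds $z$ with probability $e^{-1/n}$. The worker then contributes at most $1+Q$ arrivals.

The expectation in the display thus has lower limit at least $e^{-1}/5-o(1)$ as $\varepsilon\to0$. Since $e^{-1}/5-e^{-4}>0.055$, we obtain $\limsup_j\mathbb E[\tau_i(j)]-\tau_i^*\le-0.013/\varepsilon\le-\theta/200$ for small $\varepsilon$. ∎

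Part (b) shows that (1) is not valid for all compute times, even with in-order delivery. It also shows that in-order delivery does not imply equality in (1). The reason is that a worker starts a minibatch at one of its own completion times, and its arrivals near that time need not occur at their long-run rate.

Finally, we describe the gain from reordering.

**Corollary IV.6.** *Consider identical workers with fixed compute, uplink and downlink distributions, so that $\nu=n/(K\mu)$. Let $\bar\tau$ be any limit point of $\mathbb E[\tau_i(j)]$.*

*(a) If $Z$ has finite variance, then $0\le\nu(T_m-T_e)\le\nu^2\operatorname{Var}(Z)/2$.*

*(b) As $n/K\to\infty$, we have $\bar\tau/\nu\to\mu+T_w+z_0$. If $T_m<\infty$, then (1) exceeds $\bar\tau$ by $(T_m-z_0+o(1))\nu$, and $T_m>z_0$ unless $Z$ is constant.*

*(c) If $G(z_0+u)\sim\gamma u^\alpha$ as $u\downarrow0$, with $\alpha,\gamma>0$, then as $n/K\to\infty$,*

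$$\bar\tau=\nu(\mu+T_w+z_0)+(1+o(1))\,\Gamma\Big(\frac{\alpha+2}{\alpha+1}\Big)\Big(\frac{\alpha+1}\gamma\Big)^{\frac1{\alpha+1}}\nu^{\frac\alpha{\alpha+1}}.$$

*Proof.* For (a), let $Z'$ be an independent copy of $Z$. Then

$$T_m-T_e=\int_0^\infty(1-G)(1-e^{-y})\,da\le\nu\iint_{0<u<a}G(u)(1-G(a))\,du\,da.$$

The double integral equals $\mathbb E[(Z-Z')_+^2]/2=\operatorname{Var}(Z)/2$.

By Theorem IV.4, $\bar\tau=\nu(\mu+T_w+T_e)+O(1)$ uniformly in $n$ and $K$. The integrand of (2) equals one on $[0,z_0)$ and decreases to zero on $(z_0,\infty)$ as $\nu\to\infty$. Dominated convergence gives (b).

For (c), fix a small $\delta>0$. The part of (2) beyond $z_0+\delta$ is exponentially small in $\nu$. On $[z_0,z_0+\delta]$ we have $1-G\approx1$ and $y(z_0+u)\approx\nu\gamma u^{\alpha+1}/(\alpha+1)$, both within factors that tend to one as $\delta\to0$. Letting $\nu\to\infty$ and then $\delta\to0$ gives

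$$T_e-z_0\sim\int_0^\infty e^{-\nu\gamma u^{\alpha+1}/(\alpha+1)}\,du,$$

and evaluating this integral proves (c). ∎

Part (a) accounts for the observation in [1] that (1) is nearly tight when $n/K$ or the delay variance is small. For exponential downlink delays, part (c) shows that the downlink contributes about $\sqrt{\pi\nu T_m/2}$ updates, whereas (1) charges $\nu T_m$.

## V. Numerical Results

We evaluate Theorem IV.4 in the first experimental setting of [1] and at larger $n$. The entries are computed from the formulas and are not simulations.

We take $K=5$ and shifted exponential compute times with mean $\mu=2.5$, so $\theta=0$. Both delays are uniform on $[a,b]$ with mean 5. With $d=b-a$, equation (2) gives

$$\nu T_e=\nu a+\sqrt{\frac{\pi\nu d}2}\,\operatorname{erf}\sqrt{\frac{\nu d}2}-\big(1-e^{-\nu d/2}\big).$$

Table I lists the resulting intervals, rounded outward.

**Table I. Proven intervals for the long-run expected staleness.**

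| $n$ | Bound (1) | $\mathcal U[4,6]$ | $\mathcal U[3,7]$ | $\mathcal U[1,9]$ |
|---|---|---|---|---|
| 20 | 20 | [18.2, 20.0] | [17.5, 19.5] | [15.6, 17.6] |
| 200 | 200 | [188.6, 190.6] | [175.6, 177.6] | [147.7, 149.7] |
| 2000 | 2000 | [1860.0, 1862.0] | [1709.3, 1711.3] | [1402.4, 1404.4] |

Bound (1) is the same for all three distributions. Our intervals have width at most 1.9 before rounding, and they separate the three cases at $n=200$ and $n=2000$. For $n=2000$ and $\mathcal U[1,9]$, bound (1) is too large by almost 600 updates.

## VI. Conclusion

We have shown that, under the assumptions of Section III, the expected staleness equals $\nu(\mu+T_w+T_e)$ up to an additive error controlled by $K$ and the burstiness of the compute times. The result holds for every number of workers $n\ge2$ and every downlink distribution. It quantifies the gain from out-of-order delivery and supplies the correction that the bound of [1] needs for bursty workers. The coefficient of $\theta_i/K$ in the upper bound is optimal, while the other numerical constants may be improvable. Delays that are correlated over time are not covered by our analysis.
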